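# Separable effects by design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes such as quality of life exist only in patients who are alive, so a comparison of survivors need not be causal even after randomization. Conditional separable effects repair the comparison through *isolation*, the condition that two treatments leave the same patients alive. However, the treatments concerned are hypothetical, and identification from an actual trial restricts the common causes of death and the outcome. Here we show that isolation is necessary and that it can be produced with the existing treatments. In any survival model that is closed under competing risks and leaves the outcome unrestricted, a trial with finitely many arms identifies survivor effects only through isolation. Now suppose that the outcome is recorded at time $\tau$, and that each patient's survival depends on treatment through iterated integrals of order at most $r$. Examples are accelerated failure time and $r$-stage models with arbitrary patient-specific parameters. If the treatments are crossed over at $r$ Chebyshev nodes, starting once the outcome has been recorded, the same patients are alive in both arms at time $\tau/\sin^2\{\pi/(2r+2)\}$. Their unadjusted comparison is causal, whatever the unmeasured common causes. No shorter trial identifies even the sign of the effect. We also show that the design has exponentially small bias for fast-acting effects under hidden Markov disease processes, and that under additive hazards a third arm can verify isolation.

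## 1. Introduction

Consider a trial that compares two cancer treatments with respect to quality of life at three months. If the treatments differ in whom they keep alive, the patients who answer the questionnaire differ between arms. A treatment that saves frail patients may then appear to lower quality of life although it lowers nobody's.

One response is to target the survivor average causal effect, the effect in patients who would live under either treatment [1, 2]. These patients cannot be recognized in an ordinary trial. The effect is only bounded [3] unless further assumptions connect the outcome to counterfactual survival [4].

Stensrud et al. [5], building on Robins and Richardson [6], proposed conditional separable effects instead. They envisage modified treatments $A_Y$ and $A_D$ such that $A_Y$ has no effect on death, a condition they call $A_Y$ partial isolation. A four-arm trial of these treatments would compare outcomes in the same survivors. Their proposal raises three questions.

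1. They argue informally that no meaningful conditional effect is available without isolation. Can a precise version of this be proved?
2. The modified treatments usually do not exist, and identification without them requires measuring the common causes of death and the outcome. Can isolation be achieved with the treatments we have?
3. Unequal survival rates falsify isolation, but equal rates do not show that the same people survived. Can isolation be verified?

Here we answer these questions. The starting point is that treatment given *after* the outcome has been recorded can affect death but cannot affect the outcome. It can therefore do the work of $A_D$. Suppose that each drug slows a patient's disease by its own patient-specific factor. Record quality of life at three months, and then give every patient the other drug for three months. By six months the disease has advanced by the same amount in either order, so the same patients are alive. Among them, the three-month outcomes come from a randomized comparison. We extend this idea to mechanisms in which the order of treatment matters, and we find the shortest trial that succeeds.

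Section 2 places the results in the literature and Section 3 gives the data structure. Section 4 shows that isolation is necessary. Section 5 presents the design and Section 6 interprets its estimand. Section 7 treats mechanisms that cannot be isolated exactly. Sections 8 and 9 cover estimation, verification and a numerical example, and Section 10 is a discussion. Formal statements and proofs are in the appendices.

## 2. Contribution of this work

Existing identification results for conditional separable effects use measured common causes [5], proxies for them [7], or the assumption that treatment acts on death independently of them [8]. Extensions to full-population estimands also adjust for covariates [9]. Our main design uses no covariates and no monotonicity. It places no restriction on how the outcome is related to a patient's survival response. Its assumption concerns only how survival depends on the timing of treatment. Unlike the methods just cited, it requires a new trial.

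Our main results are the necessity of isolation (Theorem 1) and the exact follow-up time at which scheduling achieves it (Theorem 2). The switching times are those of Uhrig's pulse sequence in quantum control [10]. Their cancellation property, Lemma 1, is due to Yang and Liu [11], and we include a short version of their proof. The optimality argument is of the classical Chebyshev–Markov type [12]. To our knowledge, the use of such schedules to remove survivor bias, and the resulting identification threshold, are new.

## 3. Observed data

Two treatments, coded 0 and 1, are compared with respect to an outcome $Y\in[0,1]$ recorded at time $\tau>0$. Vital status is followed until $T\ge\tau$, and $D_t$ indicates death by time $t$.

Independent patients are randomized to a *schedule* $W$. A schedule is a measurable function $w:[0,T]\to[0,1]$ giving the share of treatment 1 at each time. Let $\mathcal W_a$ contain the schedules equal to $a$ before $\tau$. Later treatment cannot change what has been recorded, so all schedules in $\mathcal W_a$ have the same counterfactual outcome $Y^a$. Outcomes under other schedules are left unrestricted.

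Each patient has an unobserved *survival response* $s(w,t)\in[0,1]$. It is non-increasing in $t$, depends on $w$ only up to $t$, and satisfies

$$\Pr(D_t=0\mid W=w,\,s,\,Y^0,Y^1)=s(w,t).\tag{1}$$

This is no restriction, because $s$ may be the indicator of counterfactual survival. Values between 0 and 1 accommodate hazard models. If a patient cannot be alive at $\tau$ under treatment $a$, then $Y^a$ is a placeholder that our estimands never use.

For $x=(w,t)$ with $w\in\mathcal W_a$ and $t\ge\tau$, randomization identifies

$$p(x)=\mathbb E\{s(x)\},\qquad q(x)=\mathbb E\{Y^as(x)\}.$$

The ratio $q(x)/p(x)$ is the mean outcome at $\tau$ among patients in arm $w$ who are still alive at $t$. A *survivor effect* is an average of individual effects,

$$\theta(\omega)=\frac{\mathbb E\{\omega(s)(Y^1-Y^0)\}}{\mathbb E\{\omega(s)\}},\tag{2}$$

where the weight $\omega\ge0$ vanishes unless survival to $\tau$ is possible under both treatments.

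## 4. Isolation is necessary

In this section the arms may be arbitrary interventions, provided that those in $\mathcal W_a$ reveal $Y^a$. This covers the four-arm trial of [5] when $A_D$ has no effect on the outcome in survivors, with $\mathcal W_a$ the arms that assign $A_Y=a$.

A *survival model* is a set $\mathcal M$ of responses. It allows every joint law of $(s,Y^0,Y^1)$ with $s\in\mathcal M$, so common causes of death and the outcome are unrestricted. Let $x_0$ and $x_1$ consist of an arm in $\mathcal W_0$ and $\mathcal W_1$, respectively, and a time no earlier than $\tau$. We call them an *isolated pair* if

$$s(x_1)=s(x_0)\quad\text{for all }s\in\mathcal M.\tag{3}$$

For such a pair with $p(x_1)>0$, the observed contrast is causal:

$$\psi:=\frac{q(x_1)}{p(x_1)}-\frac{q(x_0)}{p(x_0)}=\theta(\omega),\qquad\omega(s)=s(x_1).\tag{4}$$

We say that $\mathcal M$ is *closed under competing risks* if

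$$1\in\mathcal M,\qquad s,s'\in\mathcal M\implies ss'\in\mathcal M.\tag{5}$$

In words, if two causes of death are allowed, a patient may be subject to both. Models defined by exclusion restrictions or monotonicity have this property. So do models defined by homogeneous linear restrictions on the individual cumulative hazard.

Under (5), formula (4) is the only source of identification (Appendix A, Theorem 1). At any population whose responses have full support in $\mathcal M$, the following hold.

- With finitely many arms and visits, every identified survivor effect is a linear combination of effects of the form (4).
- If there is no isolated pair, the same data can arise from a treatment that is beneficial in every survival stratum, from one with no effect on anyone's outcome, and from one that is harmful in every stratum.
- Without an isolated pair, even an adaptive trial with a compact continuum of arms has no power against effects of order $n^{-1/2}$, where $n$ is the number of patients.

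Condition (5) cannot simply be dropped. Suppose that a second intervention raises each patient's survival probability by the same amount under both treatments. That increment is then the weight of an identified effect, although no pair need be isolated. This additivity is not preserved under products of responses.

## 5. Isolation by scheduling

Write $w_1=w$ and $w_0=1-w$. For a word $I=(i_1,\dots,i_k)\in\{0,1\}^k$, define the iterated integral [13]

$$\sigma_I(w,t)=\int_{0<u_1<\dots<u_k<t}w_{i_1}(u_1)\cdots w_{i_k}(u_k)\,du_1\cdots du_k.$$

Thus $\sigma_0$ and $\sigma_1$ are the times spent on each treatment, and $\sigma_{01}$ measures how much of treatment 0 preceded treatment 1. Let $\sigma^r$ collect the $\sigma_I$ with $1\le|I|\le r$. A response has *order $r$* if

$$s(w,t)\text{ depends on }(w,t)\text{ only through }\sigma^r(w,t).\tag{6}$$

The dependence may be nonlinear and may differ arbitrarily between patients.

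### 5.1 Examples of finite order

*Cumulative exposure.* In the structural failure time model of Robins and Tsiatis [14], a patient dies when $\sigma_0+e^{\beta}\sigma_1$ reaches her lifetime under treatment 0. This has order 1, even if $\beta$ varies in size and sign between patients and causes of death. Arbitrary unmeasured disease processes may run on these clocks and affect the outcome. Toxicity that becomes fatal at a personal cumulative dose also has order 1.

*Effects that change with time.* Let a patient's hazard be

$$h(t)+k(t)w(t),\tag{7}$$

where $h$ is arbitrary and $k$ is a polynomial of degree less than $r$. Both may be patient-specific. This has order $r$, because $t=\sigma_0+\sigma_1$ and

$$\int_0^tu^jw(u)\,du=j!\sum_{|I|=j}\sigma_{I1}(w,t).\tag{8}$$

*Multistage mortality.* In the Armitage–Doll model with time-varying exposure [15, 16], a cause of death requires several successive steps. Let there be any number of causes, each with at most $r$ steps, and let each step have a patient-specific rate under each treatment. The responses are

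$$s(w,t)=\exp\Big\{-\sum_{1\le|I|\le r}\beta_I\sigma_I(w,t)\Big\},\qquad\beta_I\ge0.\tag{9}$$

Here treatment has delayed effects and its order matters.

### 5.2 The shortest trial

Put

$$T_r=\frac{\tau}{\sin^2\{\pi/(2r+2)\}},\qquad u_j=T_r\sin^2\frac{j\pi}{2r+2},\quad j=1,\dots,r.\tag{10}$$

Let $w^a$ start on treatment $a$ and switch at $u_1,\dots,u_r$. Since $u_1=\tau$, the outcome is recorded before any crossover. We call this two-arm trial the *Chebyshev crossover*.

| $r$ | $T_r/\tau$ | Period lengths, in units of $\tau$ |
|---|---|---|
| 1 | 2 | 1, 1 |
| 2 | 4 | 1, 2, 1 |
| 3 | 6.83 | 1, 2.41, 2.41, 1 |
| 4 | 10.47 | 1, 2.62, 3.24, 2.62, 1 |

Our main result is that $T_r$ is an exact threshold (Appendix B, Theorem 2). Every response of order $r$ satisfies

$$s(w^1,T_r)=s(w^0,T_r).\tag{11}$$

Hence the unadjusted contrast among survivors at $T_r$ is a causal effect. No other pair of schedules achieves this by time $T_r$.

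If follow-up stops at any $T<T_r$, there are two populations of order $r$ that give the same data in every trial. One has survivor average causal effect $+1$ and the other $-1$. The failure is not confined to extreme populations: the impossibility results of Section 4 then hold in model (9) whenever $\beta$ has a positive density.

### 5.3 Related works on design

Follmann [17] vaccinates placebo recipients at the end of a trial to reveal a counterfactual immune response. Imai et al. [18] use crossover experiments to study mediation. Those designs recover a missing counterfactual from a later measurement. Ours uses later treatment to equalize selection, and needs no assumption about carryover on the outcome.

Cox [19] studied treatment sequences balanced against polynomial trends. The algebraic fact that distinct words can agree in every nilpotent group of a given class goes back to Mal'cev and to Neumann and Taylor [20].

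## 6. Relation to separable and principal stratum effects

When $s$ is the survival indicator, (4) and (11) give

$$\psi=\mathbb E(Y^1-Y^0\mid D^{w^1}_{T_r}=0)=\mathbb E(Y^1-Y^0\mid D^{w^0}_{T_r}=0).\tag{12}$$

The choice between $w^1$ and $w^0$ thus plays the role of $A_Y$. It may affect earlier vital status, but it has no effect on the event on which we condition.

Suppose that the modified treatments of [5] exist, can be scheduled, and satisfy full isolation, so that $A_D$ affects the outcome only through death. Then (12) is the conditional separable effect with $A_D$ set to either schedule, conditional on survival to $T_r$. If they do not exist, (12) is still an effect of the original treatments.

Every patient alive at $T_r$ would have been alive at $\tau$ under both treatments. The trial therefore exhibits a set of always-survivors and estimates the effect in them.

The conditioning event differs from that in [5], which is survival to $\tau$ under a constant $A_D$. This change is unavoidable. By Theorem 1(a), no trial with finitely many schedules and visits identifies the effect with that weight in model (9).

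## 7. Mechanisms of infinite order

Finite order is necessary for exact isolation in two broad families (Appendix C, Theorem 3).

- In model (7), let $k$ range over a linear space that is invariant under shifts and changes of time scale. This allows patients to enter at different stages and to progress at different speeds. An isolated pair then exists only if the space consists of polynomials of bounded degree.
- Let a hidden state evolve linearly, with patient- and treatment-specific coefficients ranging over an open subset of a matrix Lie algebra. An isolated pair then exists only if the algebra is nilpotent, in which case (6) holds.

The design remains useful without exact isolation. Let $A_D$ drive an *unmeasured* time-homogeneous Markov process $Z_t$ on an arbitrary state space that includes death. Assume that its jump rate is at most $\Lambda$. Let $A_Y$ have a fast effect, such as nausea or pain relief, that depends only on the last $\tau$ time units of treatment. This has the causal structure of the cancer example in [5, Figure 2c], with the treatment-affected common cause now hidden.

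Record the outcome at the *end* of the Chebyshev crossover, whose last period also has length $\tau$. The contrast among survivors differs from the conditional separable effect by at most

$$\frac{\Pr(N>r)}{\max(p_0,p_1)},\qquad N\sim\mathrm{Poisson}(\Lambda T_r),\tag{13}$$

where $p_0$ and $p_1$ are the survival probabilities in the two arms (Appendix D, Theorem 4). For $\Lambda\tau=0.02$, the numerator falls from $2\times10^{-2}$ in a parallel trial to $8\times10^{-5}$ with two switches.

A suitable $r$ makes the worst-case bias exponentially small in $1/(\Lambda\tau)$. No unadjusted comparison of two schedules does better, apart from the constant in the exponent.

## 8. Estimation

### 8.1 Two arms

Under (11), survival to $T_r$ is independent of the assigned arm given $(s,Y^0,Y^1)$. The arm is therefore independent of $(Y^0,Y^1)$ among the survivors, who form a randomized trial of their own. The difference in their sample means is unbiased for $\psi$, given that both arms have survivors, and is root-$n$ consistent. The permutation test of $Y^1=Y^0$ is exact. Assumption (6) can be falsified in the same trial, since the two survival curves must meet at $T_r$.

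### 8.2 Verifying isolation with a third arm

Take any complementary schedules $v^1\in\mathcal W_1$ and $v^0=1-v^1$, and add an arm with $w\equiv1/2$. Denote the individual survival probabilities at $T$ by $s_1,s_0,s_*$ and their means by $p_1,p_0,p_*$. In place of (6), assume

$$s_*^2\le s_0s_1.\tag{14}$$

Equality holds whenever the individual cumulative hazard is affine in the schedule. This includes (7) with entirely arbitrary patient-specific functions $h$ and $k$. Then (Appendix E, Theorem 5)

$$\mathbb E|s_1-s_0|\le\kappa:=\sqrt{(p_0+p_1)^2-4p_*^2},\qquad|\psi-\theta(s_0\wedge s_1)|\le\frac{\kappa}{\min(p_0,p_1)}.\tag{15}$$

Thus three equal survival rates prove isolation in the population studied, and unequal rates bound the bias. When $\kappa=0$, the resulting confidence interval has length of order $n^{-1/4}$. No design improves this rate uniformly over the additive hazards model.

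## 9. Numerical example

Let $\tau=1$, and suppose that treatment has no effect on the outcome. Half of the patients have $Y=1$ and do not die. The other half have $Y=0$, with hazard $0.4-0.1t$ on treatment 0 and hazard zero on treatment 1, for $t\le4$. The population quantities are as follows.

| Design | $T$ | $p_1$ | $p_0$ | Bias of $\psi$ | Bias bound in (15) |
|---|---|---|---|---|---|
| Parallel | 1 | 1.000 | 0.852 | −0.087 | 0.256 |
| One switch | 2 | 0.889 | 0.852 | −0.024 | 0.067 |
| Two switches | 4 | 0.835 | 0.835 | 0 | 0 |

In the parallel trial, the protective treatment appears to harm the outcome. One switch removes most of the bias, and two remove all of it. The last column uses survival rates alone.

## 10. Discussion

Within models closed under competing risks, isolation is the only way for a finite experiment to separate an effect on the outcome from selection by death. It need not await new drugs. For mortality of order $r$, the existing treatments produce it at time $T_r$ and no sooner.

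The design has costs. Patients must be willing and able to alternate treatments, and we have assumed full adherence and no loss to follow-up. Since $T_r$ grows quadratically in $r$, the design suits early outcomes and small $r$. The estimand concerns patients who survive the whole schedule.

Assumption (6) is also substantive. It allows arbitrary treatment-free hazards, but it generally fails when an erratic hidden process modifies the effect of treatment on death. Section 7 allows such processes only for fast effects on the outcome, and the bound in Section 8.2 needs large samples. We have not determined the best constant in the exponent of Theorem 4, or the threshold for more than two treatments.

## Appendix A. Proof that isolation is necessary

Let $\mathcal W_0$ and $\mathcal W_1$ be compact metric spaces of arms, for example finite sets. Vital status is recorded at visits $\tau=t_0<\dots<t_K=T$. Put $\mathcal X_a=\mathcal W_a\times\{t_0,\dots,t_K\}$, and let $\mathcal X$ be the disjoint union of $\mathcal X_0$ and $\mathcal X_1$.

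Let $\mathcal M\subset C(\mathcal X)$ satisfy (5), and let $\mu$ be a law on $\mathcal M$ with full support for the uniform norm. For $0<\epsilon\le1/4$, let $P_\epsilon$ be the population with $s\sim\mu$ and $Y^a=I(V\le1/2+\epsilon a)$, where $V$ is uniform on $[0,1]$ and independent of $s$. Every survivor effect in $P_\epsilon$ equals $\epsilon$.

**Theorem 1.**

*(a) Let $\mathcal X$ be finite and $\omega$ bounded and measurable. Among populations with $s\sim\mu$, the data determine $\mathbb E\{\omega(s)(Y^1-Y^0)\}$ if and only if $\omega$ is almost surely a linear combination of functions $s\mapsto s(x)$ with $x$ in an isolated pair.*

*(b) Let $\mathcal X$ be finite with no isolated pair. For all small $\epsilon$, $P_\epsilon$ has the same data law as a population with $Y^1=Y^0$. It also has the same data law as a population with $Y^1\le Y^0$ and $\mathbb E(Y^1-Y^0\mid s)=-\epsilon$.*

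*(c) Suppose there is no isolated pair and $p(w,t_0)>\dots>p(w,t_K)>0$ for all $w$. Let each patient's arm be chosen using the records of earlier patients. For every $h>0$, any sequence of level-$\alpha$ tests of $Y^1=Y^0$ has limiting power at most $\alpha$ against $P_{h/\sqrt n}$.*

*Proof.* Call $x$ and $x'$ equivalent if $s(x)=s(x')$ for all $s\in\mathcal M$. By (5), the linear span of $\mathcal M$ is an algebra containing the constants. By the Stone–Weierstrass theorem, its closure $\mathcal B$ consists of all continuous functions that are constant on equivalence classes.

(a) Sufficiency follows from $\mathbb E\{s(x_1)(Y^1-Y^0)\}=q(x_1)-q(x_0)$ for an isolated pair.

For necessity, let $E_a\subset L^2(\mu)$ be spanned by the functions $s\mapsto s(x)$, $x\in\mathcal X_a$. Let $b$ be the residual of $\omega$ after projection on $E_a$. It is bounded. Take binary outcomes, and change $\Pr(Y^a=1\mid s)$ from $1/2$ to $1/2+\epsilon b(s)$ for small $\epsilon$. This preserves $p$ and $q$, and hence the data law. It changes the target by $\pm\epsilon\,\mathbb E(b^2)$. Identification therefore requires $\omega\in E_0\cap E_1$.

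As $\mathcal X$ is finite, the span of $\mathcal M$ contains the indicator of each class. Evaluations at distinct classes are thus linearly independent on $\mathcal M$. By continuity and full support, they are also linearly independent in $L^2(\mu)$. So $E_0\cap E_1$ is spanned by the evaluations at classes that meet both $\mathcal X_0$ and $\mathcal X_1$. These are the classes of isolated pairs.

(b) The functions $x\mapsto\mathbb E\{b(s)s(x)\}$, with $b$ bounded and measurable, form a subspace of $\mathcal B$. This subspace is dense: the normalized indicator of a small ball around $s'\in\mathcal M$ gives a uniform approximation of $s'$.

Let $\ell=a$ on $\mathcal X_a$. With no isolated pair, $\ell$ is constant on classes, so $\ell p\in\mathcal B$. Hence for every $\eta>0$ there is a bounded $b$ with

$$\sup_x\big|\mathbb E\{b(s)s(x)\}-\ell(x)p(x)\big|\le\eta.\tag{16}$$

For finite $\mathcal X$ we can take $\eta=0$. For small $\epsilon$, define two populations with $s\sim\mu$ by

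$$Y^a=I\{V\le\tfrac12+\epsilon b(s)\}\qquad\text{and}\qquad Y^a=I\{V\le\tfrac12+2\epsilon b(s)-\epsilon a\}.$$

Both have $q=p/2+\epsilon\ell p$, as does $P_\epsilon$. They have the stated effects.

(c) Fix $\eta>0$, take $b$ from (16), and put $\epsilon=h/\sqrt n$. For large $n$, let $P'$ be the first population constructed in (b). It satisfies $Y^1=Y^0$.

In arm $w$, the probability of having $Y=1$ and being last seen alive at $t_k$ is $q(w,t_k)-q(w,t_{k+1})$, where terms at $t_{K+1}$ are zero. For $Y=0$, replace $q$ by $p-q$. These probabilities differ by at most $2\epsilon\eta$ between $P'$ and $P_\epsilon$. Under $P_\epsilon$ they are bounded away from zero, uniformly in $w$, by compactness. The probability of death by $\tau$ is the same in both populations.

The chi-squared divergence for one patient is therefore at most $C\epsilon^2\eta^2$, with $C$ independent of $w$, $\epsilon$ and $\eta$. By the chain rule, the Kullback–Leibler divergence for the whole trial is at most $Ch^2\eta^2$. Pinsker's inequality bounds the power by $\alpha+h\eta\sqrt{C/2}$. Let $n\to\infty$ and then $\eta\to0$. ∎

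All populations in the proof share the law of $s$. Adding arms outside $\mathcal W_0\cup\mathcal W_1$ therefore changes nothing, because their outcomes can be set to zero throughout.

## Appendix B. Proof of the follow-up threshold

**Lemma 1** (Uhrig [10]; Yang and Liu [11]). *The schedules defined by (10) satisfy $\sigma^r(w^1,T_r)=\sigma^r(w^0,T_r)$.*

*Proof.* Put $m=r+1$ and $f=w^1-w^0$. The treatment shares are $(1\pm f)/2$, and changing arm replaces $f$ by $-f$. It suffices to consider iterated integrals of length at most $r$ whose integrands are $1$ or $f$, and to show that they vanish when $f$ occurs an odd number of times.

Substitute $u=T_r\sin^2(\varphi/2)$ for $0\le\varphi\le\pi$. Then $du=(T_r/2)\sin\varphi\,d\varphi$, and $f$ becomes $F(\varphi)=\operatorname{sgn}\sin(m\varphi)$. On the real line $F$ is odd, and its Fourier frequencies are odd multiples of $m$. Up to constants, the iterated integrals are the values at $\pi$ of

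$$G_0=1,\qquad G_k(\varphi)=\int_0^\varphi G_{k-1}(z)F(z)^{e_k}\sin z\,dz,\qquad e_k\in\{0,1\}.$$

Let $e=e_1+\dots+e_k$. We claim that, for $k<m$, the function $G_k$ is $2\pi$-periodic, has parity $(-1)^e$, and has all its frequencies within distance $k$ of $m(e+2\mathbb Z)$.

This is true for $k=0$. If it holds for $k-1$, the integrand has parity $(-1)^{e+1}$ and frequencies within distance $k$ of $m(e+2\mathbb Z)$. Its mean is zero: for even $e$ it is an odd function, and for odd $e$ the frequency zero is excluded because $k<m$. So $G_k$ is periodic with parity $(-1)^e$. Integration can add only the frequency zero. That frequency is permitted for even $e$, and it is absent for odd $e$ because $G_k$ is then odd. This proves the claim.

A continuous, odd, $2\pi$-periodic function vanishes at $\pi$. ∎

**Theorem 2.** *Let $r\ge1$.*

*(a) The pair $(w^1,T_r)$, $(w^0,T_r)$ is isolated in the model of all responses of order $r$.*

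*(b) Let $v^a\in\mathcal W_a$ and $t,t'\ge\tau$. If $\sigma^r(v^1,t)=\sigma^r(v^0,t')$, then $t=t'\ge T_r$. If $t=T_r$, then $v^a=w^a$ almost everywhere on $[0,T_r]$.*

*(c) Let $T<T_r$. There are two populations of order $r$ with the same data law under every schedule, including exact death times, and with survivor average causal effects $+1$ and $-1$. Moreover, Theorem 1(b) and (c) apply to model (9) whenever $\beta$ has a positive density on the orthant.*

*Proof.* Part (a) follows from Lemma 1.

(b) Since $\sigma_0+\sigma_1$ is elapsed time, $t=t'$. Put $g=v^1-v^0$, so that $|g|\le1$ and $g=1$ on $[0,\tau)$. By (8), $g$ is orthogonal on $[0,t]$ to all polynomials of degree less than $r$.

Suppose $t\le T_r$. Let $f$ be $w^1-w^0$ rescaled to $[0,t]$, with sign changes at $z_j=u_jt/T_r$. By Lemma 1 and (8), $f$ is orthogonal to the same polynomials. As $z_1\le\tau$, we have $g=f=1$ on $[0,z_1)$.

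The polynomial $R(u)=\prod_{j=2}^r(z_j-u)$ has degree $r-1$, and $fR=-|R|$ on $(z_1,t)$. Hence

$$0=\int_0^t(g-f)R=\int_{z_1}^t\big(gR+|R|\big).$$

The last integrand is nonnegative, so $g=f$ almost everywhere. But $f=-1$ just after $z_1$, whereas $g=1$ until $\tau$. Thus $z_1=\tau$ and $t=T_r$. Finally, $v^1-v^0=f\in\{-1,1\}$ determines both schedules.

(c) Put $S_a=\{\sigma^r(w,t):w\in\mathcal W_a,\ \tau\le t\le T\}$. By (b), $S_0$ and $S_1$ are disjoint. Define

$$s^{(a)}(w,t)=I\{\sigma^r(w,t)\notin S_a\}.$$

To see that this is a valid response, split the domain of integration at $t<t'$. With $\sigma_\emptyset=1$, this gives Chen's identity

$$\sigma_I(w,t')=\sum_{I=JJ'}\sigma_J(w,t)\,\sigma_{J'}\{w(t+\cdot),\,t'-t\}.$$

If $\sigma^r(w,t)\in S_a$, we can therefore replace $w$ on $[0,t]$ by a schedule in $\mathcal W_a$ without changing $\sigma^r$ at any later time. So $\sigma^r(w,t')\in S_a$ for $t'\le T$, and $s^{(a)}$ is non-increasing.

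A patient with response $s^{(a)}$ is dead at $\tau$ under every schedule in $\mathcal W_a$. She is alive at $T$ under every schedule in $\mathcal W_{1-a}$. Give probability $1/3$ to each of the responses $1$, $s^{(0)}$ and $s^{(1)}$. The always-survivors are the patients with response $1$.

In the first population, let $(Y^1,Y^0)=(1,0)$ for the always-survivors and $(0,1)$ for the others. In the second, exchange these values. Set the outcomes under all other schedules to zero. In both populations and every arm in $\mathcal W_0\cup\mathcal W_1$, one third of the patients die at $\tau$, one third survive to $T$ with $Y=1$, and one third survive to $T$ with $Y=0$. The other arms also have identical data. The two effects are $+1$ and $-1$.

Model (9) satisfies (5). Isolation in this model is equality of $\sigma^r$, so by (b) it has no isolated pair. The sets $\mathcal W_a$ are compact and metrizable in the weak-* topology of $L^\infty[0,T]$. If $w_n\to w$ in this topology, then $\sigma_I(w_n,\cdot)\to\sigma_I(w,\cdot)$ uniformly. This follows by induction from $\sigma_{Ii}(w,t)=\int_0^t\sigma_I(w,u)w_i(u)\,du$ and equicontinuity in $t$. The responses are therefore continuous. A positive density for $\beta$ gives full support and strictly decreasing, positive survival curves, as Theorem 1 requires. ∎

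## Appendix C. Exact isolation requires finite order

**Theorem 3.**

*(a) Let $\mathcal K\ne\{0\}$ be a linear space of continuous functions on $[0,\infty)$, invariant under $k\mapsto k(b+c\,\cdot)$ for all $b\ge0$ and $c>0$. Consider all nonnegative hazards (7) with $h$ continuous and $k\in\mathcal K$. An isolated pair exists if and only if, for some $r$, $\mathcal K$ is the space of polynomials of degree less than $r$ and $T\ge T_r$.*

*(b) Let $\mathfrak g$ be a real matrix Lie algebra, and let $O\subset\mathfrak g\times\mathfrak g$ be open and nonempty. For $(X_0,X_1)\in O$, let $U_w$ solve $U'=U(w_0X_0+w_1X_1)$ with $U(0)=\mathrm{Id}$. Let $\mathcal M$ consist of the finite products of valid responses of the form $\exp[-ct-L\{U_w(t)-\mathrm{Id}\}]$, with $c$ real and $L$ a linear functional. If an isolated pair exists, then $\mathfrak g$ is nilpotent. If $\mathfrak g$ is nilpotent of step $r$, every response in $\mathcal M$ has order $r$.*

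*Proof.* Both models contain $s=e^{-t}$, so an isolated pair has the form $(v^1,t),(v^0,t)$. The function $g=v^1-v^0$ is not almost everywhere zero. Hence $\int_0^tg(u)u^j\,du\ne0$ for some $j$.

(a) We use the smoothing argument of [21]. Every $k\in\mathcal K$ is admissible with $h=|k|$, so isolation means $\int_0^tgk=0$ for all $k\in\mathcal K$. For smooth $\rho$ with compact support in $(0,\infty)$, put $k_\rho(x)=\int\rho(b)k(b+x)\,db$. Invariance gives

$$\int_0^tg(u)k_\rho(cu)\,du=0\qquad(c>0).$$

Differentiate $j$ times in $c$ and let $c\downarrow0$. This yields $k_\rho^{(j)}(0)=0$, that is, $\int\rho^{(j)}k=0$. Since $\rho$ is arbitrary, $k$ is a polynomial of degree less than $j$.

Let $r-1$ be the largest degree in $\mathcal K$. Taking differences of shifts shows that $\mathcal K$ contains all polynomials of degree less than $r$. The proof of Theorem 2(b) used only orthogonality to these polynomials, so $t\ge T_r$. The converse follows from Theorem 2(a).

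(b) For any $L$ and $(X_0,X_1)$, the response is valid when $c$ is large enough. Isolation therefore implies $U_{v^1}(t)=U_{v^0}(t)$ on $O$. Both sides are entire in $(X_0,X_1)$, so they agree on $\mathfrak g\times\mathfrak g$.

Take $(X_0,X_1)=(\lambda X,\lambda X+\epsilon X')$ and differentiate at $\epsilon=0$. Duhamel's formula gives

$$\int_0^tg(u)\,e^{\lambda uX}X'e^{-\lambda uX}\,du=0.$$

The coefficient of $\lambda^j$ shows that $(\operatorname{ad}X)^jX'=0$ for all $X,X'\in\mathfrak g$. Engel's theorem states that a finite-dimensional Lie algebra in which every $\operatorname{ad}X$ is nilpotent is itself nilpotent.

Conversely, the Chen–Strichartz formula [13, 22] writes $U_w(t)$ as the exponential of a series. Its $k$th term is a combination of brackets of $k$ elements, with coefficients linear in $\{\sigma_I:|I|=k\}$. In step $r$ the series ends at $k=r$, which gives (6). ∎

## Appendix D. Hidden Markov disease processes

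Let $Z_t$ have an absorbing state $\dagger$ for death, and initial law $\nu$ on the living states. The state may include any unmeasured baseline variables. Under the $A_D$ schedule $w$, the generator is $\Lambda(w_0P_0+w_1P_1-\mathrm{Id})$, where $P_0$ and $P_1$ are Markov kernels. Any two jump processes with rates at most $\Lambda$ can be written in this way.

In this appendix the outcome is recorded at $T$. If $A_Y=a$ on $(T-\tau,T]$, its conditional mean is $y_a(Z_T)\in[0,1]$. The conditional separable effect at $w$ is

$$\mathrm{CSE}(w)=\mathbb E\{y_1(Z_T^w)-y_0(Z_T^w)\mid Z_T^w\ne\dagger\}.$$

An actual trial sets $A_Y=A_D=v^a$ in arm $a$, where $v^a=a$ on $(T-\tau,T]$. Let $\psi$ be the difference in mean outcome between its survivors.

**Theorem 4.**

*(a) For the Chebyshev crossover, with arms labelled by their last treatment, $|\psi-\mathrm{CSE}(v^a)|$ is bounded by (13) for $a=0,1$.*

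*(b) If $\Lambda\tau\le1/16$ and $r+1=\lfloor1/(e^2\Lambda\tau)\rfloor$, this bound is at most $\exp\{1-1/(8\Lambda\tau)\}$.*

*(c) If $\Lambda\tau\le1/16$, then for any $T$ and any such schedules $v^0,v^1$ there is a process with $\mathrm{CSE}\equiv0$ and $|\psi|\ge\exp\{-5/(\Lambda\tau)\}$.*

*Proof.* (a) Expanding the forward equation, the law of $Z_T^w$ is

$$e^{-\Lambda T}\sum_{k\ge0}\Lambda^k\sum_{|I|=k}\sigma_I(w,T)\,\nu P_{i_1}\cdots P_{i_k}.$$

Because $\sum_{|I|=k}\sigma_I=T^k/k!$, the $k$th term has mass $\Pr(N=k)$. By Lemma 1, the terms with $k\le r$ agree in the two arms. Let $\gamma$ be the restriction of their sum to the living states, let $|\gamma|$ be its mass, and put $\bar p=\max(p_0,p_1)$.

Both laws conditional on survival dominate $\gamma/\bar p$. Their total variation distance is therefore at most $(\bar p-|\gamma|)/\bar p\le\Pr(N>r)/\bar p$. Up to sign, $\psi-\mathrm{CSE}(v^a)$ is the difference between the means of $y_{1-a}$ under these two laws.

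(b) Put $m=r+1$ and $\lambda=\Lambda T_r$. Since $\sin\{\pi/(2m)\}\ge1/m$, we have $\lambda/m\le\Lambda\tau m\le e^{-2}$. Also $\bar p\ge e^{-\lambda}$. So (13) is at most

$$\sum_{k\ge m}\frac{\lambda^k}{k!}\le\Big(\frac\lambda m\Big)^me^m\le e^{-m}\le\exp\{1-1/(8\Lambda\tau)\}.$$

(c) The argument adapts the complex-analytic method used in trace reconstruction [23, 24]. Let the state be a finite word, initially empty, to which $P_a$ appends the letter $a$. There are no deaths. Let $y_0=y_1$ indicate that the $(j+1)$th letter from the end exists and equals 1. Then $\mathrm{CSE}\equiv0$ and $\psi$ equals

$$c_j=\int_0^Tg(u)\,\Lambda e^{-\Lambda u}\frac{(\Lambda u)^j}{j!}\,du,\qquad g(u)=v^1(T-u)-v^0(T-u).$$

Since $c_j\to0$, the maximum $B=\max_j|c_j|$ exists. Put $G(z)=\int_0^Tg(u)e^{-zu}\,du$ and $\Phi(\xi)=\xi^{-2}G(1/\xi)$ for $\operatorname{Re}\xi>0$. We need three estimates.

First, $|G(z)|\le1/\operatorname{Re}z$ gives $|\Phi(\xi)|\le1/\operatorname{Re}\xi$.

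Second, $\Lambda G(z)=\sum_jc_j\zeta^j$ with $\zeta=1-z/\Lambda$. If $\operatorname{Re}(1/z)=1/\Lambda$, then $|\zeta|^2=1-|z|^2/\Lambda^2$, and so $1-|\zeta|\ge|z|^2/(2\Lambda^2)$. Hence $|\Phi|\le2\Lambda B$ on the line $\operatorname{Re}\xi=1/\Lambda$.

Third, $g=1$ on $[0,\tau)$ and $g\ge-1$ afterwards. Hence $\Phi(\tau/2)\ge2(1-2e^{-2})/\tau>1.45/\tau$.

Apply Hadamard's three-lines theorem on the strip $\tau/4\le\operatorname{Re}\xi\le1/\Lambda$. With $\delta=(\tau/4)/(1/\Lambda-\tau/4)\ge\Lambda\tau/4$,

$$1.45/\tau\le(4/\tau)^{1-\delta}(2\Lambda B)^\delta\le(4/\tau)B^\delta.$$

Thus $B\ge(1.45/4)^{4/(\Lambda\tau)}\ge\exp\{-5/(\Lambda\tau)\}$. ∎

## Appendix E. Verification of isolation

**Theorem 5.**

*(a) If (14) holds and $p_*>0$, then (15) holds. If (14) is an equality, then $\kappa=0$ if and only if $s_0=s_1$ almost surely.*

*(b) Under (14) and $p_*>0$, with $n$ patients per arm, there is a confidence interval for $\theta(s_0\wedge s_1)$ with finite-sample coverage $1-\alpha$ and length at most $2\kappa/\min(p_0,p_1)+O_P(n^{-1/4})$.*

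*(c) For $0<\epsilon\le1/2$ there are two populations with hazards of the form (7). In the first, treatment does not affect survival and all survivor effects equal $\epsilon$. In the second, $Y^1=Y^0$. For any trial of $n$ patients, with arbitrary schedules chosen using earlier patients' records, the two data laws are within total variation distance $C\sqrt n\,\epsilon^2$, where $C$ is an absolute constant.*

*Proof.* (a) Let $\rho=\mathbb E\sqrt{s_0s_1}\ge p_*$. By the Cauchy–Schwarz inequality,

$$(\mathbb E|s_1-s_0|)^2\le\mathbb E(\sqrt{s_1}-\sqrt{s_0})^2\;\mathbb E(\sqrt{s_1}+\sqrt{s_0})^2=(p_0+p_1)^2-4\rho^2\le\kappa^2.$$

If (14) is an equality, then $\rho=p_*$, and the stated equivalence follows.

Put $\omega=s_0\wedge s_1$, which has positive mean because $p_*>0$. The mean outcome among survivors in arm $a$ is a convex combination of $\mathbb E(\omega Y^a)/\mathbb E\omega$ and a number in $[0,1]$. The latter has weight $(p_a-\mathbb E\omega)/p_a$. Hence

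$$|\psi-\theta(\omega)|\le\sum_{a=0}^1\frac{p_a-\mathbb E\omega}{p_a}\le\frac{\mathbb E|s_1-s_0|}{\min(p_0,p_1)}.$$

(b) Put $q_a=\mathbb E(Y^as_a)$. By Hoeffding's inequality, with probability at least $1-\alpha$, the five means $p_0,p_1,p_*,q_0,q_1$ are all within $\{\log(10/\alpha)/(2n)\}^{1/2}$ of their sample versions. Take the convex hull of the intervals given by (15) over all feasible values in this box. Near the true values, $\psi$ and $\kappa^2$ are Lipschitz functions of the five means. The length bound follows from $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$.

(c) Rescale time so that $\tau=1$. Put $f=2w-1$ and $x_t=\int_0^tf$. In the first population, the hazard is 1 and the outcome is Bernoulli with mean $(1+\epsilon x_1)/2$. In the second, draw a fair sign $b$, and let the outcome be $(1+b)/2$ under every schedule. Let the hazard be $1-\epsilon bf(t)$ until time 1, and 1 afterwards.

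The likelihood ratio of the second population to the first is

$$\cosh(\epsilon x_t)-\epsilon f(t)\sinh(\epsilon x_t)$$

for a death at $t<1$, and $e^{\epsilon bx_1}/(1+\epsilon bx_1)$ for a patient with recorded outcome $(1+b)/2$. Both are $1+O(\epsilon^2)$, uniformly in the schedule. The chi-squared divergence for one patient is therefore $O(\epsilon^4)$. The chain rule and Pinsker's inequality give the result. ∎

Consequently, any interval with coverage $1-\alpha$ in both populations contains both $0$ and $\epsilon$, under the first population, with probability at least $1-2\alpha-C\sqrt n\,\epsilon^2$. For $\alpha<1/2$, taking $\epsilon$ to be a small multiple of $n^{-1/4}$ shows that the rate in (b) cannot be improved uniformly over populations with $\kappa=0$.
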